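\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\kfour}{\mathbf{K4}}
\newcommand{\sfour}{\mathbf{S4}}
\newcommand{\sfive}{\mathbf{S5}}
\newcommand{\kft}{\mathbf{K4.3}}
\newcommand{\sft}{\mathbf{S4.3}}
\newcommand{\glt}{\mathbf{GL.3}}
\newcommand{\kkk}{\mathbf{K}}
\newcommand{\diff}{\mathbf{Diff}}
\newcommand{\Tab}{\mathbf{Tab}}
\newcommand{\Ps}{\mathbf{PO}^{<}}
\newcommand{\Pw}{\mathbf{PO}^{\leq}}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\Dh}{\Diamond_0}
\newcommand{\Dv}{\Diamond_1}
\newcommand{\Bh}{\Box_0}
\newcommand{\Bv}{\Box_1}
\newcommand{\Bq}{\blacksquare}
\newcommand{\Rh}{R_0}
\newcommand{\Rv}{R_1}
\newcommand{\F}{\mathfrak F}
\newcommand{\G}{\mathfrak G}
\newcommand{\M}{\mathfrak M}
\newcommand{\rk}{\mathrm{rk}}
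\newcommand{\lev}{\mathrm{lev}}
\newcommand{\cp}{\mathsf{copy}}
\newcommand{\cur}{\mathsf{cur}}
\newcommand{\rd}{\mathsf{read}}
\newcommand{\lcom}{{\rm (lcom)}}
\newcommand{\rcom}{{\rm (rcom)}}
\newcommand{\conf}{{\rm (conf)}}

\begin{document}

\title{Undecidable Commutators with a Tabular Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kurucz showed that commutators $[L_0,L_1]$ with a weakly connected first component often lack the finite model property (fmp), provided that $L_1$ has an infinitely branching frame. We show that, for the standard transitive first components, a tabular second component already suffices. Let $\Ps_n$ be the logic of all strict partial orders with at most $n$ points, and let $L_0$ be $\kfour$, $\mathbf{GL}$, or any logic of infinite depth containing $\sfour$ or $\kft$. Then $[L_0,\Ps_n]$ lacks the fmp for $n\geq 4$, and is undecidable for $n\geq 7$. So a commutator can be undecidable while the corresponding product logic is in coNP. For $L_0=\kft$ and $L_0=\sft$ the bound $4$ is exact: $[L_0,\Ps_n]$ has the fmp for $n\leq 3$. Infinite depth is also necessary for the failure of the fmp. As a by-product, $[\glt,\Ps_n]$ is Kripke incomplete for $n\geq 4$.
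\end{abstract}

\section{Introduction}\label{intro}

A normal modal logic has the \emph{finite model property} (\emph{fmp}) if it is determined by its finite frames, and it is \emph{tabular} if it is determined by a single finite frame. Tabular logics are as simple as modal logics get, and one expects that combining a well-behaved logic with one of them does no harm. In this paper we show that this expectation fails for commutators.

The \emph{commutator} $[L_0,L_1]$ of two unimodal logics is the least normal bimodal logic that contains $L_0$ for $\Bh$, $L_1$ for $\Bv$, and the formulas
\begin{equation}\label{commut}
\Bv\Bh p\to\Bh\Bv p,\qquad \Bh\Bv p\to\Bv\Bh p,\qquad \Dh\Bv p\to\Bv\Dh p.
\end{equation}
These are Sahlqvist formulas, expressing respectively
\begin{align*}
\text{(lcom)}\qquad & x\Rh y\Rv z\ \to\ \exists u\ x\Rv u\Rh z,\\
\text{(rcom)}\qquad & x\Rv y\Rh z\ \to\ \exists u\ x\Rh u\Rv z,\\
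\text{(conf)}\qquad & x\Rv y\land x\Rh z\ \to\ \exists u\,(y\Rh u\land z\Rv u).
\end{align*}
The commutator is contained in the product logic $L_0\times L_1$, and is the natural first attempt at axiomatising it \cite{GS98,gkwz03}. The results closest to ours are the following.

(I) If $L$ is finitely Horn axiomatisable, then $[L,\kkk]$ and $[L,\sfive]$ have the fmp (see \cite{GS98} and the account in \cite{Kurucz17}).

(II) Gabelaia, Kurucz, Wolter and Zakharyaschev \cite{gkwz05} proved that commutators and products of two transitive logics such as $\kfour$, $\sfour$ or $\mathbf{GL}$ are undecidable and lack the fmp. Both components need frames of unbounded depth. Hampson and Kurucz \cite{HK15} proved that $[\kft,\diff]$ and $\kft\times\diff$ are undecidable, using infinite frames of the difference logic $\diff$. Both papers also obtain Kripke incomplete commutators.

(III) Kurucz \cite{Kurucz17} showed that the fmp fails for $[\kft,\kkk]$, $[\sft,\sfive]$ and many other commutators and products with a weakly connected first component. Her theorems require a second component frame whose root has infinitely many successors. She also asked whether the decidability proofs for products like $\kft\times\sfive$ can be carried over to commutators. Hampson \cite{Hampson18} later derived the decidability of $[\diff,\diff]$ from that of $\diff\times\diff$.

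(IV) For products, large frames in both dimensions are indispensable. Gabbay, Shapirovsky and Shehtman \cite[Cor.~5.9]{GSS14} showed that $L_0\times L_1$ has the fmp whenever $L_0$ has the fmp and $L_1$ is tabular. Local tabularity is preserved as well \cite[Cor.~3.11]{SS24}.

(V) A commutator with a tabular component can be strictly weaker than the product; see, e.g., \cite[Thm.~3.3]{ShSh}.

\medskip
In view of (IV), one might think that the size requirements in (II) and (III) cannot be avoided. We show that for commutators they can. A logic of frames with at most \emph{four} points destroys the fmp of $\kft$, $\sft$, $\kfour$, $\sfour$ and many other transitive logics, and a logic of frames with at most \emph{seven} points destroys their decidability. The corresponding products are decidable and have the fmp. We know of no earlier example of an undecidable commutator whose product is decidable. We also prove two positive results that delimit the failure of the fmp.

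Section~\ref{defs} contains the definitions. The results are stated in Section~\ref{results} and proved in Section~\ref{proofs}. Section~\ref{disc} discusses what remains open.

\section{Bimodal logics and tabular components}\label{defs}

We use standard notions of modal logic as in \cite{CZ,gkwz03}. All logics are normal. A \emph{2-frame} is a structure $(W,\Rh,\Rv)$ with two binary relations. The \emph{expanding commutator} $[L_0,L_1]^e$ is defined like $[L_0,L_1]$, but without the first formula in \eqref{commut}. Note that \rcom\ and \conf\ together say that $\Rv$ is a bisimulation on $(W,\Rh)$.

We consider three families of tabular logics. For $n\geq 1$,
\begin{itemize}
\item $\Tab_n$ is the logic of all frames with at most $n$ points,
\item $\Ps_n$ is the logic of all strict partial orders with at most $n$ points,
\item $\Pw_n$ is the logic of all reflexive partial orders with at most $n$ points.
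\end{itemize}
Like all tabular logics, they are finitely axiomatisable.

The \emph{cone} of a point $x$ in a 2-frame consists of $x$ and all points reachable from $x$ by $\Rv$-steps. A 2-frame is \emph{$n$-bounded} if $\Rh$ is transitive, \rcom\ and \conf\ hold, and each cone has at most $n$ points. The logic $\Tab_n$ contains
\[
\neg\bigwedge_{i\leq n}\ \bigvee_{k\leq n}\Dv^k\Bigl(p_i\land\bigwedge_{j<i}\neg p_j\Bigr),
\]
and this formula bounds the size of cones by $n$ in every frame validating it. It does so in canonical frames too, as finitely many distinct maximal consistent sets can be separated by pairwise inconsistent formulas. Hence, \emph{if $L\supseteq[\kfour,\Tab_n]^e$, then all frames for $L$, as well as the canonical frame of $L$, are $n$-bounded.}

The product $\F_0\times\F_1$ of two frames is the 2-frame on the Cartesian product of their domains in which $R_i$ moves coordinate $i$ along $\F_i$ and fixes the other coordinate. For Kripke complete $L_0$ and $L_1$, the logic $L_0\times L_1$ is determined by the products of their frames. We recall why a tabular factor is harmless (cf.~\cite{GSS14}). For a finite $\F_1=(V,R)$ and $y\in V$, define a translation that commutes with the Booleans by
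\begin{equation}\label{transl}
p^y=p_y,\qquad (\Dh\chi)^y=\Dh\chi^y,\qquad (\Dv\chi)^y=\bigvee_{yRz}\chi^z.
\end{equation}
Then $\chi$ is satisfiable in $\F_0\times\F_1$ iff some $\chi^y$ is satisfiable in $\F_0$. A tabular $L_1$ has finitely many rooted frames up to isomorphism, all finite. So $L_0\times L_1$ inherits both decidability and the fmp from $L_0$. If $L_0$ is $\kft$ or $\sft$, then $L_0\times L_1$ is in coNP, because in these two logics a satisfiable formula has a model whose size is linear in the number of its subformulas.

A logic is \emph{locally tabular} if, for each finite set of variables, it has only finitely many non-equivalent formulas in them. Every extension of such a logic has the fmp. By results of Segerberg and Maksimova (see \cite[Chs.~8 and 12]{CZ}), a logic containing $\kfour$ either is locally tabular, or has finite rooted frames with arbitrarily long chains of clusters. Accordingly, it is of \emph{finite} or of \emph{infinite depth}.

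Let $\F+\G$ be the disjoint union of the frames $\F$ and $\G$, with every point of $\F$ made to see every point of $\G$. We say that $L_0$ \emph{has long chains} if there is a finite, possibly empty, transitive frame $\G$ such that either all the frames $(k,>)+\G$, or all the frames $(k,\geq)+\G$, for $0<k<\omega$, are frames for $L_0$. In particular, every logic contained in $\glt$ or in $\mathbf{Grz.3}$ has long chains.

\section{Results}\label{results}

\begin{theorem}\label{t:fmp}
Let $n\geq 4$, let $P$ be $\Ps_n$ or $\Pw_n$, and suppose that $L_0$ has long chains. Then no logic $L$ with
$[\kfour,\Tab_n]\subseteq L\subseteq[L_0,P]$
has the fmp.
\end{theorem}

For $\glt$, the formula used in the proof has no Kripke model at all.

\begin{corollary}\label{c:incomplete}
For $n\geq 4$, both $[\glt,\Ps_n]$ and $[\glt,\Pw_n]$ are Kripke incomplete.
\end{corollary}

With three more points we obtain undecidability, and left commutativity is no longer needed.

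\begin{theorem}\label{t:undec}
Let $n\geq 7$, let $P$ be $\Ps_n$ or $\Pw_n$, and suppose that $L_0$ has long chains. Then every logic $L$ with
$[\kfour,\Tab_n]^e\subseteq L\subseteq[L_0,P]$
is undecidable.
\end{theorem}

Together with the translation \eqref{transl}, this gives:

\begin{corollary}
Let $L_0$ be one of $\kfour$, $\sfour$, $\mathbf{GL}$, $\mathbf{Grz}$, $\kft$, $\sft$, $\glt$, $\mathbf{Grz.3}$, and let $L_1$ be one of $\Tab_7$, $\Ps_7$, $\Pw_7$. Then $[L_0,L_1]$ is undecidable, while $L_0\times L_1$ is decidable and has the fmp.
\end{corollary}

Our last theorem puts limits on Theorem~\ref{t:fmp} in each of the two components.

\begin{theorem}\label{t:pos}
{\rm (i)} For $n\leq 3$, both $[\kft,\Ps_n]$ and $[\sft,\Ps_n]$ have the fmp.

{\rm (ii)} If $L_0\supseteq\kfour$ is of finite depth, then $[L_0,\Ps_n]$ is locally tabular for every $n$.
\end{theorem}

Thus $[\kft,\Ps_n]$ and $[\sft,\Ps_n]$ have the fmp exactly when $n\leq 3$. We also obtain a dichotomy, to be compared with Bull's theorem \cite{Bull66} that all extensions of $\sft$ have the fmp.

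\begin{corollary}\label{c:dich}
Suppose that $L_0$ contains $\sfour$ or $\kft$, and let $n\geq 4$. Then $[L_0,\Ps_n]$ has the fmp iff $L_0$ is of finite depth. If $L_0$ is of infinite depth and $n\geq 7$, then $[L_0,\Ps_n]$ is undecidable.
\end{corollary}

\section{Proofs}\label{proofs}

Theorems~\ref{t:fmp} and \ref{t:undec} rest on the same idea. We fill the cone of a point $r$ with so many distinguishable points that several $\Rv$-paths from $r$ have to end in the same point $h$. Each of these paths induces a bisimulation from the $\Rh$-successors of $r$ \emph{onto} the $\Rh$-successors of $h$. In a product frame these bisimulations coincide. In other frames for the commutator the paths may separate after an $\Rh$-step. We can then go forth along one bisimulation and back along another, any number of times.

Positions along $\Rh$ will be measured by counting the alternations of a variable. This is a form of the `tick trick' of \cite{Spaan93,gkwz05}. Generating points of ever larger finite rank follows \cite{gkwz05,Kurucz17}. Transporting alternation patterns by automorphisms is familiar from dynamic topological logic \cite{KKWZ06}, where the iteration is supplied by a temporal operator. We begin with the parts common to both proofs.

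\paragraph{Ranks.}
Take a model with transitive $\Rh$. An $\Rh$-path is \emph{$\chi$-alternating} if the truth value of $\chi$ changes at each step. Let $\rk_\chi(x)\in\omega\cup\{\infty\}$ be the supremum of the numbers of steps of such paths from $x$. We fix a variable $t$, and call $\rk(x)=\rk_t(x)$ the \emph{rank} of $x$. The condition $\rk(x)\geq k$ is expressed by $\rho_k$, where
\[
\rho_0=\top,\qquad \rho_{k+1}=\bigl(t\land\Dh(\neg t\land\rho_k)\bigr)\lor\bigl(\neg t\land\Dh(t\land\rho_k)\bigr).
\]
By transitivity, ranks do not increase along $\Rh$. A \emph{slowdown} is a non-decreasing surjection $v:\omega\to\omega$. We need two observations.
\begin{itemize}
\item[(r1)] If $\rk(x)=k<\omega$, then there is a $t$-alternating path $x=x_k\Rh\dots\Rh x_0$ with $\rk(x_i)=i$.
\item[(r2)] Let $\rk(x)=k<\omega$ and let $v$ be a slowdown. Suppose that, for $y=x$ and for all $y$ with $x\Rh y$, we have $y\models\chi$ iff $v(\rk(y))$ is odd. Then $\rk_\chi(x)=v(k)$.
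\end{itemize}
For (r1), take a longest path. For (r2), note that $v(\rk(\cdot))$ strictly decreases along any $\chi$-alternating path from $x$. Conversely, picking from the path in (r1) one point for each value of $v$, starting with $x$, gives a $\chi$-alternating path with $v(k)$ steps.

\paragraph{Forcing bisimulations with a common range.}
Let $n\geq 4$. We use further variables $a_0,\dots,a_{n-2}$, $b$, $c_1,\dots,c_{n-2}$, $q$, and the abbreviations
\begin{align*}
A_i&=a_i\land\neg b\land\bigwedge_{j\neq i}\neg a_j, &
[i]\chi&=\Bv\bigl(c_i\to\Bv(b\to\chi)\bigr),\\
\Bq\chi&=\Bh(q\to\chi), &
\cp_i(\chi)&=(\chi\to[i]t)\land(\neg\chi\to[i]\neg t).
\end{align*}
Let $\beta_n$ be the conjunction of
\begin{align}
& A_0\land\bigwedge_{i=1}^{n-2}\Dv\bigl(A_i\land\Bh c_i\land\Dv(b\land\Bh b)\bigr),\label{full}\\
& \Bq(\Bh q\land\Bv q\land\Bv\Bv q)\land\Bh(\neg q\to\Bv\Bv\neg q),\label{inner}\\
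& \Dh(q\land\rho_1\land\neg\rho_2)\land\Bq\,\cp_1(t).\label{start}
\end{align}

\begin{lemma}\label{l:base}
Suppose that $r\models\beta_n$ in a model based on an $n$-bounded 2-frame. Then the cone of $r$ has exactly one point $h$ satisfying $b$, and $h\models\Bh b$. The sets
\[
D=\{d: r\Rh d,\ d\models q\}\qquad\text{and}\qquad H=\{y: h\Rh y,\ y\models q\}
\]
are closed under $\Rh$. For $1\leq i\leq n-2$, there is an $\Rh$-bisimulation $Z_i$ with domain $D$ and range $H$ such that, whenever $dZ_iy$,
\begin{itemize}
\item[{\rm (a)}] if $d\models[i]\chi$, then $y\models\chi$;
\item[{\rm (b)}] if $r\models\Bq\,\cp_i(\chi)$, then $\rk(y)=\rk_\chi(d)$.
\end{itemize}
In particular, $Z_1$ preserves ranks, so the same ranks occur in $D$ and in $H$. Rank $1$ is one of them.
\end{lemma}

\begin{proof}
Choose witnesses $r\Rv s_i\Rv h_i$ for \eqref{full}. The points $r,s_1,\dots,s_{n-2}$ are distinct and falsify $b$. The cone of $r$ has room for only one more point, so all the $h_i$ are the same point $h$.

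Put $dZ_i'y$ iff $r\Rh d$, $h\Rh y$, and $d\Rv s\Rv y$ for some $s$ with $s_i\Rh s$. Consider such $d,s,y$. If $d\Rh d'$, then two applications of \conf\ give $s'$ and $y'$ with $s\Rh s'$, $y\Rh y'$ and $d'\Rv s'\Rv y'$. If instead $y\Rh y'$, then two applications of \rcom\ give $s'$ and $d'$ with $s\Rh s'$, $d\Rh d'$ and $d'\Rv s'\Rv y'$. In both cases $d'Z_i'y'$ by transitivity. So $Z_i'$ is a bisimulation. The same two arguments, applied to $r,s_i,h$, show that its domain consists of all $\Rh$-successors of $r$, and its range of all $\Rh$-successors of $h$.

By \eqref{inner}, $D$ is closed under $\Rh$, and $Z_i'$-related points agree on $q$. Hence $H$ is closed under $\Rh$, and $Z_i=Z_i'\cap(D\times H)$ is a bisimulation with domain $D$ and range $H$. Item (a) holds because $s_i\models\Bh c_i$. Under the assumption of (b), $dZ_iy$ implies that $d\models\chi$ iff $y\models t$. So $Z_i$ transfers $\chi$-alternating paths in $D$ to $t$-alternating paths in $H$, and back. This proves (b). The last two assertions follow from \eqref{start}.
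\end{proof}

\paragraph{The models.}
Suppose that $L_0$ has long chains, as witnessed by $\G$. We speak of the \emph{irreflexive case} if the witnessing frames are $(k,>)+\G$, and of the \emph{reflexive case} otherwise.

Let $J$ be the linear order consisting of a copy of $\omega$, followed by copies of $\mathbb Z$ arranged like the rationals, followed by a reversed copy of $\omega$. It is discrete and has both endpoints. As $\mathbb Q+1+\mathbb Q\cong\mathbb Q$, any finite non-empty concatenation of copies of $J$ is isomorphic to $J$. Let $(T,<)$ be the concatenation of copies $J_0<J_1<\dots$ of $J$. Let $\mathfrak U$, with domain $U$, be $(T,>)+\G$ in the irreflexive case, and $(T,\geq)+\G$ in the reflexive case. The \emph{level} $\lev(x)$ is $k$ for $x\in J_k$, and $0$ for $x$ in $\G$.

For every slowdown $v$, there is an automorphism $f_v$ of $\mathfrak U$ such that
\[
\lev(f_v(x))=v(\lev(x))\qquad\text{for all }x\in U.
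\]
Indeed, fix $\G$ pointwise and, for each $j$, map the finite concatenation $\bigcup_{v(k)=j}J_k$ isomorphically onto $J_j$. If $v$ is the identity, we take $f_v$ to be the identity.

Given slowdowns $v_1,\dots,v_m$ with $1\leq m\leq n-2$, we define a 2-frame $\F_n(v_1,\dots,v_m)$. It consists of the \emph{lines} $\{i\}\times U$, for $0\leq i\leq m+1$, and of $n$ further points called \emph{roots}:
\[
r\text{ is a root of line }0,\qquad s_i\text{ of line }\min(i,m)\ \ (1\leq i\leq n-2),\qquad h\text{ of line }m+1.
\]
Under $\Rh$, each line is a copy of $\mathfrak U$, and each root sees all points of its line. In the reflexive case, each root also sees itself. The relation $\Rv$ is the transitive closure of
\begin{align*}
& r\to s_i\to h && (1\leq i\leq n-2),\\
& (0,x)\to(i,x)\to(m+1,f_{v_i}(x)) && (1\leq i\leq m,\ x\in U),\\
& (0,x)\to(m+1,x) && (x\in U).
\end{align*}
This is a strict partial order. When $P=\Pw_n$, we replace it by its reflexive closure. The cone of a root has at most $n$ points. Any other cone has at most $2m+2$ points, and at most $2m+1$ if $v_1$ is the identity.

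A valuation in this 2-frame is \emph{standard} if
\begin{itemize}
\item on each line, the truth value of each variable depends only on the level;
\item $a_0$ holds exactly at $r$, and $a_i$ exactly at $s_i$ for $i\geq 1$;
\item $b$ holds exactly at $h$ and on its line, and $c_i$ exactly at $s_i$ and on its line;
\item $q$ holds exactly on the lines.
\end{itemize}
Under a standard valuation, \eqref{full} and \eqref{inner} hold at $r$, and $r\models\Bq\chi$ iff $\chi$ holds throughout line $0$. Also, for $1\leq i\leq m$,
\begin{equation}\label{boxi}
(0,x)\models[i]\chi\quad\text{iff}\quad (m+1,f_{v_i}(x))\models\chi.
\end{equation}

\begin{lemma}\label{l:cons}
Suppose that all cones of $\F_n(v_1,\dots,v_m)$ have at most $n$ points. Then any formula that holds at $r$ under a standard valuation is consistent with $[L_0,P]$.
\end{lemma}

\begin{proof}
By the assumption, $\Rv$ validates $P$. The $\Rv$-arrows from one line to another form a union of isomorphisms. If this union is non-empty, then every root of the first line has an arrow to some root of the second. If it is empty, then there are no arrows between their roots. There are no arrows between roots and points of lines. Therefore \lcom, \rcom\ and \conf\ hold.

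As $\Rh$ need not validate $L_0$, we pass to a general frame. Call a set of points \emph{admissible} if, on each line, its intersection with each $J_k$ is a finite union of closed intervals. Standard valuations take admissible values. Admissible sets are closed under the Booleans, since $J$ is discrete and has endpoints. They are closed under $\Dv$, since each $f_v$ maps $J_k$ isomorphically onto a closed interval of $J_{v(k)}$. If an admissible set meets the copy of $T$ on some line, then it has a $<$-least element there. So, for admissible $X$, the trace of $\Dh X$ on a copy of $T$ is $\emptyset$, $T$, $\{x:x>a\}$ or $\{x:x\geq a\}$ for some $a$. Thus $\Dh X$ is admissible too.

It remains to show that the general frame validates $L_0$. Suppose that a formula $\chi$, built with the Booleans and $\Dh$, fails at a point $w$ under an admissible valuation. Take a line and one of its roots such that $w$ is this root or lies on this line. Select the root, the point $w$, and all points of the copy of $\G$. For each subformula of $\chi$ that is true somewhere in the copy of $T$, select also the least point of that copy where it is true. By induction, the submodel on the selected points preserves the truth of all subformulas of $\chi$. Its frame is one of the frames witnessing that $L_0$ has long chains. So $\chi\notin L_0$.
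\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t:fmp}]
Let $\varphi_n$ be the conjunction of $\beta_n$ and
\begin{align}
& \Bv(\Dh b\to b)\land\Bq\Bv(\Dh b\to b),\label{back}\\
& \Bq\Bigl(\rho_1\to\Dv(b\land\rho_2)\land\bigl(t\to\Bv(b\to t)\bigr)\land\bigl(\neg t\to\Bv(b\to\neg t)\bigr)\Bigr),\label{high}\\
& \Bq\bigl(\neg\rho_1\to\Bv(b\to\neg\rho_3)\bigr).\label{low}
\end{align}

\begin{lemma}\label{l:inf}
Suppose that $r\models\varphi_n$ in a model based on an $n$-bounded 2-frame with \lcom, and let $D$, $H$ be as in Lemma~\ref{l:base}. Then for every $d\in D$ of finite positive rank, there is $y\in H$ with $d\Rv y$ and $\rk(d)<\rk(y)<\omega$. Consequently, the 2-frame is infinite.
\end{lemma}

\begin{proof}
Let $\rk(d)=k$. By (r1), there is a $t$-alternating path $d=d_k\Rh\dots\Rh d_1$ in $D$ with $\rk(d_i)=i$. By \eqref{high}, there is $y_1\models b\land\rho_2$ with $d_1\Rv y_1$. By \lcom, we successively find $y_2,\dots,y_k$ with $d_i\Rv y_i\Rh y_{i-1}$. They all satisfy $b$ by \eqref{back}, and so $y_i$ agrees with $d_i$ on $t$ by \eqref{high}. Thus $y=y_k$ has rank at least $(k-1)+2=k+1$.

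One more application of \lcom\ gives $u$ with $r\Rv u\Rh y$. By \eqref{back} we have $u\models b$, and so $u=h$. As $y\models q$ by \eqref{inner}, we obtain $y\in H$.

Now let $y=z_0\Rh\dots\Rh z_l$ be a $t$-alternating path with $l\geq k$. All the $z_j$ lie in $H$, and so satisfy $b$. By \rcom, there is a path $d=e_0\Rh\dots\Rh e_l$ in $D$ with $e_j\Rv z_j$. If all of $e_0,\dots,e_k$ had positive rank, then they would form a $t$-alternating path by \eqref{high}, giving $\rk(d)\geq k+1$. So $\rk(e_j)=0$ for some $j\leq k$. Then $\rk(z_j)\leq 2$ by \eqref{low}, whence $l\leq k+2$. So $\rk(y)$ is finite.

Finally, rank $1$ occurs in $D$, and every rank occurring in $H$ occurs in $D$. So $D$ has points of arbitrarily large finite rank.
\end{proof}

\begin{lemma}\label{l:sat}
$\varphi_n$ is consistent with $[L_0,P]$.
\end{lemma}

\begin{proof}
Let $v(k)=\max(k-2,0)$. All cones of $\F_n(v)$ have at most $n$ points, as $n\geq 4$. Take a standard valuation in which
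\[
(2,x)\models t\ \text{ iff }\ \lev(x)\text{ is odd},\qquad (0,x)\models t\ \text{ iff }\ v(\lev(x))\text{ is odd}.
\]
Let $\lev(x)=k$. Then $(2,x)$ has rank $k$, and $(0,x)$ has rank $v(k)$. So \eqref{start} holds at $r$ by \eqref{boxi}, and \eqref{back} is clear. The $\Rv$-successors of $(0,x)$ satisfying $b$ are $(2,x)$ and $(2,f_v(x))$, of ranks $k$ and $v(k)$. If $(0,x)\models\rho_1$, then $k\geq 3$ and $v(k)=k-2$, so both of them agree with $(0,x)$ on $t$. This gives \eqref{high}. Otherwise $k\leq 2$, which gives \eqref{low}. Now apply Lemma~\ref{l:cons}.
\end{proof}

By Lemma~\ref{l:sat} we have $\neg\varphi_n\notin L$, and by Lemma~\ref{l:inf} every finite frame for $L$ validates $\neg\varphi_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:incomplete}]
By Lemma~\ref{l:sat}, $\varphi_n$ is consistent with either logic. Suppose it is satisfied in a frame for one of them. There are no infinite $\Rh$-paths in this frame, so each point has an ordinal depth with respect to $\Rh$. Being a bisimulation, $\Rv$ preserves depth. By weak connectedness, distinct points of $H$ have distinct depths. So each cone contains at most one point of $H$. But the cone of a point $d\in D$ of rank $1$ contains a point of $H$ of rank $1$, via $Z_1$, and one of larger rank, by Lemma~\ref{l:inf}. This is a contradiction.
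\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t:undec}]
We first put the halting problem in a convenient form. A \emph{system} consists of a finite alphabet $\Sigma$, subsets $O,F\subseteq\Sigma$, a letter $w_0\in\Sigma\setminus O$, and a function $\delta:\Sigma^2\to\Sigma$. It generates letters $w_k$ and positions $v(k)$ by $v(0)=0$ and
\[
w_{k+1}=\delta(w_k,w_{v(k)}),\qquad
v(k+1)=\begin{cases}v(k)+1&\text{if exactly one of $w_k$, $w_{k+1}$ is in $O$,}\\ v(k)&\text{otherwise.}\end{cases}
\]
So $v(k)\leq k$, and $w_k\in O$ iff $v(k)$ is odd. The system \emph{halts} if some $w_k$ is in $F$.

\begin{lemma}\label{l:tm}
From a deterministic Turing machine one can compute a system for which $v$ is a slowdown, and which halts iff the machine halts on the blank tape.
\end{lemma}

\begin{proof}
Let the machine idle forever once it has reached its halting state. Let $\gamma_j$ be the word in the cells $-j,\dots,j$ at time $j$, with the state attached to the scanned symbol. If $\gamma_j$ is padded with two blanks on each side, then $\gamma_{j+1}$ is obtained by applying a fixed function to its consecutive triples.

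The word $\gamma_0\#\#\gamma_1\#\#\dots$ is therefore produced by a finite-state device that appends one symbol at each step, and has a reading head that either stays or moves one place to the right. It starts with the single symbol $\gamma_0$ under its head, and appends $\#\#$ without moving. Then, for $j=0,1,\dots$, it moves across $\gamma_j\#\#$, appending one symbol of $\gamma_{j+1}$ at each step. To do so it remembers the last two symbols read (initially two blanks), and treats $\#$ as a blank. Having passed the second $\#$, it appends $\#\#$ without moving.

Let $w_k$ consist of the symbol at position $k$, together with the control state and the parity of the head position just after this symbol is written. Let $O$ be the set of letters with odd parity, and $F$ the set of letters whose symbol carries the halting state. The transition table of the device defines $\delta$. Then $v(k)$ is the head position, and it is unbounded.
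\end{proof}

Fix such a system. Using fresh propositional variables, we code two $\Sigma$-valued labels $\cur$ and $\rd$, in such a way that every truth assignment gives each label exactly one value. Conditions on these labels are then Boolean formulas. Let $\psi$ be the conjunction of $\beta_n$ and
\begin{align}
& \Bq(\neg\rho_1\to\neg t\land\cur=w_0)\land\Bq(\cur\notin F),\label{init}\\
& \Bq\bigwedge_{\sigma,\tau\in\Sigma}\bigl(\cur=\sigma\land\rd=\tau\to[1](\cur=\sigma\land\rd=\tau)\bigr),\label{one}\\
& \Bq\,\cp_2(\rho_1\land\neg t)\land\Bq\bigwedge_{\sigma\in\Sigma}\bigl(\rho_1\land\cur=\sigma\to[2](\delta(\cur,\rd)=\sigma)\bigr),\label{two}\\
& \Bq\,\cp_3(\cur\in O)\land\Bq\bigwedge_{\tau\in\Sigma}\bigl(\rd=\tau\to[3](\cur=\tau)\bigr).\label{three}
\end{align}

\begin{lemma}\label{l:sound}
If $\psi$ is satisfiable in an $n$-bounded 2-frame, then the system does not halt.
\end{lemma}

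\begin{proof}
Let $r\models\psi$, and take $D$, $H$ and $Z_1,Z_2,Z_3$ from Lemma~\ref{l:base}. By (r1) and \eqref{init}, a point of $D$ of finite rank $k$ satisfies $t$ iff $k$ is odd. So it satisfies $\chi=\rho_1\land\neg t$ iff $\max(k-1,0)$ is odd, and by (r2) its $\rk_\chi$-value is $\max(k-1,0)$. If $\rk(d)=\infty$, then also $\rk_\chi(d)=\infty$, since a $t$-alternating path without its last point is $\chi$-alternating. By \eqref{two} and Lemma~\ref{l:base}(b), it follows that
\begin{equation}\label{pred}
dZ_2y\quad\text{implies}\quad\rk(y)=\max(\rk(d)-1,0),
\end{equation}
where $\infty-1=\infty$. If a finite rank $k\geq 1$ occurs in $D$, then it occurs in $H$. As the range of $Z_2$ is $H$, rank $k+1$ then occurs in $D$ by \eqref{pred}. Rank $1$ occurs in $D$, and so does rank $0$ by (r1). Hence all finite ranks occur in $D$.

We show by induction on $k$ that
\begin{equation}\label{labels}
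\text{every point of $D\cup H$ of rank $k$ has $\cur=w_k$ and $\rd=w_{v(k)}$.}
\end{equation}
The bisimulation $Z_1$ has range $H$ and preserves ranks, and by \eqref{one} it preserves both labels. So each of the two equalities passes from $D$ to $H$.

Let $d\in D$ have rank $k$. If $k=0$, then $\cur=w_0$ at $d$ by \eqref{init}. If $k>0$, take $y$ with $dZ_2y$. It has rank $k-1$ by \eqref{pred}. By \eqref{two} and the induction hypothesis, the value of $\cur$ at $d$ is $\delta(w_{k-1},w_{v(k-1)})=w_k$. So $\cur$ has the required value at all points of $D\cup H$ of rank at most $k$.

In particular, a point of $D$ of rank $j\leq k$ satisfies $\cur\in O$ iff $v(j)$ is odd. By (r2), $\rk_{\cur\in O}(d)=v(k)$. Take $z$ with $dZ_3z$. By \eqref{three} and Lemma~\ref{l:base}(b), $z$ has rank $v(k)\leq k$, and so $\cur=w_{v(k)}$ at $z$. By \eqref{three} again, $\rd=w_{v(k)}$ at $d$. This proves \eqref{labels}.

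Thus every $w_k$ is the value of $\cur$ at some point of $D$, and so $w_k\notin F$ by \eqref{init}.
\end{proof}

\begin{lemma}\label{l:compl}
If the system does not halt, then $\psi$ is consistent with $[L_0,P]$.
\end{lemma}

\begin{proof}
Let $v_1(k)=k$, $v_2(k)=\max(k-1,0)$ and $v_3=v$. All cones of $\F_n(v_1,v_2,v_3)$ have at most $n$ points, as $n\geq 7$. Take a standard valuation such that, at the points of level $k$ on lines $0$ and $4$,
\[
t\text{ holds iff $k$ is odd},\qquad \cur=w_k,\qquad \rd=w_{v(k)}.
\]
On these two lines, rank equals level. By \eqref{boxi}, at level $k$ of line $0$ the operators $[1]$, $[2]$ and $[3]$ refer to points of line $4$ of levels $k$, $\max(k-1,0)$ and $v(k)$, respectively. So \eqref{start} and \eqref{one}--\eqref{three} hold at $r$ by the definition of $w_k$ and $v(k)$. Also \eqref{init} holds, because the system does not halt. Now apply Lemma~\ref{l:cons}.
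\end{proof}

If the system does not halt, then $\neg\psi\notin L$ by Lemma~\ref{l:compl}. Conversely, if $\neg\psi\notin L$, then $\psi$ is satisfiable in the canonical frame of $L$. This frame is $n$-bounded, so the system does not halt by Lemma~\ref{l:sound}. By Lemma~\ref{l:tm}, $L$ is undecidable.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t:pos}]
In both parts we work in the canonical model of $L=[L_0,\Ps_n]$. There $\Rv$ is a strict partial order whose cones have at most $n$ points. The \emph{height} of a point is the number of steps of a longest $\Rv$-path from it. By \lcom\ and \conf, $\Rh$-related points have the same height.

\smallskip
(i) Let $L_0$ be $\kft$ or $\sft$, and $n\leq 3$. Then the canonical frame is a frame for $L$. In particular, $\Rh$ is transitive and weakly connected. So, writing $x\preceq y$ for `$x=y$ or $x\Rh y$', each set $\{y:x\preceq y\}$ is totally preordered by $\preceq$. Let $r\models\varphi$, and put $D=\{d:r\preceq d\}$. We have to satisfy $\varphi$ in a finite frame for $L$.

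Suppose first that the height $m$ of $r$ is $0$ or $2$. Then the cone of each $d\in D$ is a chain with $m+1$ points. Map $(d,i)$ to the point of height $i$ in this cone. By \conf\ and \rcom, this is a p-morphism from $(D,\Rh)\times(m+1,>)$ to the canonical frame. So $\varphi$ is satisfiable in this product. By \eqref{transl} and the fmp of $L_0$, it is satisfiable in a finite product frame for $L$.

From now on, let $r$ have height $1$. Each $d\in D$ has one or two $\Rv$-successors, all of height $0$. Let $E$ be the set of all these successors, and let $r_1,r_2$ be those of $r$ (possibly $r_1=r_2$). By \lcom\ and \rcom, $E=\{y:r_1\preceq y\text{ or }r_2\preceq y\}$.

We use maximal points, as in \cite{Fine74}. The sets $\{x:u\preceq x\}$, $\{x:x\Rv y\}$ and $\{x:x\models\chi\}$ are closed in the Stone topology of the canonical model. By compactness, a non-empty closed set $C$ that is totally preordered by $\preceq$ has a greatest element: intersect the chain of closed sets $\{x\in C:u\preceq x\}$, for $u\in C$. So for each $y\in E$ we can fix a $\preceq$-greatest point $\pi(y)$ of $\{d\in D:d\Rv y\}$. By \rcom,
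\begin{equation}\label{parent}
d\in D\text{ and }d\Rv y\Rh y'\quad\text{imply}\quad d\Rh\pi(y').
\end{equation}
In particular, $\pi$ is monotone with respect to $\preceq$.

Take $\Dh$ and $\Dv$ as primitive. For each $u\in\{r,r_1,r_2\}$ and each subformula $\chi$ of $\varphi$, choose a greatest point of $\{x:u\preceq x,\ x\models\chi\}$, if this set is non-empty. Let the finite set $X\subseteq D$ consist of $r$, the chosen points in $D$, and the $\pi$-images of the chosen points in $E$. Let $D'$ be the least set containing $X$ such that $d\in D'$ and $d\Rv y$ imply $\pi(y)\in D'$. Let $E'$ be the set of $\Rv$-successors of points of $D'$, and let $\M'$ be the submodel on $D'\cup E'$, restricted to the variables of $\varphi$.

The model $\M'$ is closed under $\Rv$ and contains all the chosen points. So it preserves the truth of subformulas of $\varphi$. Closure under $\Rv$ also gives \lcom\ and \conf, and \eqref{parent} gives \rcom. The remaining frame conditions are universal. Thus $\M'$ satisfies $\varphi$ and is based on a frame for $L$. It may be infinite, but we show that it has a finite bisimulation quotient.

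\begin{claim}\label{cl:wf}
Neither $D'$ nor $E'$ contains an infinite strictly $\preceq$-descending sequence.
\end{claim}

\begin{proof}
We define four partial maps from $D$ to $E$. If the $\Rv$-successors of $d$ are comparable, name them $g_1(d)\preceq g_2(d)$, allowing $g_1(d)=g_2(d)$ when there is only one. Otherwise they cannot be above the same $r_i$, and we name them $g_3(d)\succeq r_1$ and $g_4(d)\succeq r_2$.

Each $g_j$ is monotone on its domain. Indeed, let $d\Rh d'$ with both points in this domain. By \lcom, some $\Rv$-successor of $d$ sees $g_1(d')$, so $g_1(d)\preceq g_1(d')$. By \conf, $g_2(d)$ sees some $\Rv$-successor of $d'$, so $g_2(d)\preceq g_2(d')$. By \lcom, $g_3(d)$ or $g_4(d)$ sees $g_3(d')$. The latter would put both $g_3(d')$ and $g_4(d')$ above $r_2$, making them comparable. So $g_3(d)\preceq g_3(d')$, and the case of $g_4$ is symmetric.

The partial maps $\alpha_j=\pi\circ g_j$ are therefore monotone, and $d\preceq\alpha_j(d)$ by the choice of $\pi$. Every point of $D'$ has the form $\alpha_u(x)$, where $x\in X$ and $\alpha_u$ is the composition along a word $u\in\{1,2,3,4\}^*$. If $u$ is a subsequence of $u'$ and both values are defined, then $\alpha_u(x)\preceq\alpha_{u'}(x)$. This follows by induction on $u'$, using monotonicity for the matched letters and $d\preceq\alpha_j(d)$ for the others.

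By Higman's lemma \cite{Higman52}, in any infinite sequence of words over a finite alphabet some word is a subsequence of a later one. As $X$ is finite, every infinite sequence $d_0,d_1,\dots$ in $D'$ has $i<k$ with $d_i\preceq d_k$. The same holds for $E'$, which is the union of the images of $D'$ under the four monotone maps $g_j$.
\end{proof}

\begin{claim}\label{cl:bisim}
Let $Y$ be totally preordered by $\preceq$, with no infinite strictly descending sequence, and let $Y$ be coloured with finitely many colours. Then some colour-preserving equivalence relation of finite index is a bisimulation on $(Y,\Rh)$.
\end{claim}

\begin{proof}
Put $Y_0=Y$. As long as $Y_i\neq\emptyset$, we define a non-empty block $I_i\subseteq Y_i$, and put $Y_{i+1}=Y_i\setminus I_i$. If some $x\in Y_i$ has no $\Rh$-successor in $Y_i$, let $I_i=\{x\}$. Otherwise, call a colour \emph{cofinal} if every point of $Y_i$ sees a point of $Y_i$ of this colour. As $\preceq$ is total and there are finitely many colours, some $x\in Y_i$ sees only cofinal colours in $Y_i$. Let $I_i=\{y\in Y_i:x\Rh y\}$.

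In both cases, $I_i$ is closed under $\Rh$ within $Y_i$. So all points of $Y_{i+1}$ are strictly below all points of $I_i$, and the process terminates. A point of $I_i$ sees all points of the earlier blocks, and no point of the later ones. In the second case it also sees, within $I_i$, every colour occurring in $I_i$. Hence `same block and same colour' is the required relation.
\end{proof}

Apply Claim~\ref{cl:bisim} to each of the sets $\{y\in E':r_i\preceq y\}$, coloured by the valuation. They are generated submodels of $\M'$ covering $E'$, so $E'$ meets only finitely many bisimilarity classes of $\M'$. Then apply it to $D'$, where the colour of a point consists of its valuation and the set of bisimilarity classes of its $\Rv$-successors. It follows that the quotient of $\M'$ by bisimilarity is finite. This quotient satisfies $\varphi$, and its frame is a p-morphic image of a frame for $L$.

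\smallskip
(ii) Fix finitely many variables, and let $W_m$ be the set of points of height $m$. We show by induction on $m$ that the formulas in these variables define only finitely many subsets of $W_m$. The truth set of $\Dv\chi$ on $W_m$ depends only on the truth set of $\chi$ on the smaller heights. So there are finitely many formulas $\theta_1,\dots,\theta_s$ such that each $\Dv\chi$ is equivalent on $W_m$ to one of them. As $W_m$ is closed under $\Rh$, every formula is equivalent on $W_m$ to one built from the variables and the $\theta_i$ by the Booleans and $\Dh$. There are finitely many of these up to equivalence, because $L_0$ is locally tabular. Since all heights are less than $n$, $L$ is locally tabular.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:dich}]
By the three theorems, it is enough to show that $L_0$ has long chains if it is of infinite depth. For $L_0\supseteq\sfour$ this holds because a finite preorder of depth $k$ maps p-morphically onto $(k,\geq)$.

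Let $L_0\supseteq\kft$. By collapsing clusters, we see that $L_0$ has arbitrarily long finite chains of reflexive and irreflexive points among its frames. In such a chain, collapsing a segment that ends in a reflexive point to a single reflexive point is a p-morphism. Let $l$ be the number of irreflexive points at the end of the chain. If $l$ is unbounded, then every $(k,>)$ is a frame for $L_0$. Otherwise, consider arbitrarily long chains with one fixed value of $l$. If their numbers of reflexive points are unbounded, then collapsing segments gives all the frames $(k,\geq)+(l,>)$. If not, they contain arbitrarily long runs of irreflexive points before the last reflexive point. Take the subframe generated by such a run, and collapse the segment that follows the run and ends in the last reflexive point. This gives all the frames $(k,>)+\G$, where $\G=(1,\geq)+(l,>)$.
\end{proof}

\section{Discussion and open problems}\label{disc}

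We have seen that neither the fmp nor decidability passes from a product to the corresponding commutator, even if one component is $\sft$ and the other is tabular. We close with some remarks on the scope of the results.

\smallskip
(I) Our proofs \emph{use} the bound on the size of cones, in Lemma~\ref{l:base}. So they say nothing about second components such as $\kkk$ or $\sfive$, and they complement the theorems of \cite{Kurucz17} rather than imply them. They also use the transitivity of $\Rh$, which two of those theorems avoid. Undecidability is not monotone here: $[\sfour,\Ps_7]$ is undecidable, but lies between the decidable logics $[\sfour,\kkk]$ and $\sfour\times\Ps_7$.

\smallskip
(II) The logics in Theorem~\ref{t:pos}(i) are finitely axiomatisable and have the fmp, so they are decidable. We have not settled whether $[\kft,\Ps_n]$ and $[\sft,\Ps_n]$ are decidable for $n=4,5,6$.

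\smallskip
(III) The proof of Theorem~\ref{t:pos}(i) needs weak connectedness in the first component and irreflexivity in the second. Do $[\sfour,\Ps_3]$ and $[\sft,\Pw_3]$ have the fmp? More generally, for which tabular logics $L_1$ does $[\sft,L_1]$ have the fmp?

\end{document}
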